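# Almost-Global Convergence of a Synchronous Landmark-Inertial SLAM Observer Is Not Uniform in the GNSS Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous observer of Saha, van Goor and Banavar for Landmark-Inertial SLAM is designed to converge from almost every initial error under intermittent GNSS, using one Lyapunov function for all availability schedules. This paper shows that no choice of positive gains makes this guarantee uniform in the schedule, with or without a magnetometer. Each admissible schedule drives only a null set of initial errors to an attitude error of 180°. However, for a generic bounded trajectory, the union of these null sets has positive lower density in growing balls of translation error. For generic trajectories in an explicit nonempty open set, it has density one, so the basin common to all schedules has density zero. The schedules used differ only in the time of the first GNSS fix. All measurements are exact, and GNSS is never lost once acquired.

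## I. INTRODUCTION

Landmark-Inertial SLAM (LI-SLAM) recovers a robot's motion and a map from inertial and landmark measurements, up to an unknown yaw and translation. Synchronous observer design [3], [4] gives an almost-globally convergent solution [5]. Saha, van Goor and Banavar [1] removed the remaining ambiguity using a magnetometer and intermittent GNSS. Their theorem asserts almost-global asymptotic stability, under a gain condition, when GNSS availability is temporally persistently exciting (TPE). A revised version [2] omits the magnetometer and adds boundedness and non-collinearity assumptions.

A continuous flow on the rotation group has no globally asymptotically stable equilibrium [6], so some exceptional initial errors are expected. What might still be improved is the order of the quantifiers. The observer is initialised before the GNSS schedule is known, so one would like almost every initial error to converge under *all* admissible schedules. The analysis in [1], [2] makes this plausible. Its Lyapunov function is non-increasing under arbitrary switching, and its undesired limit set does not depend on the schedule.

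The possibility that an exceptional set depends on an input is built into Angeli's almost-global input-to-state stability [7], which Wang and Tayebi [8] apply to intermittent attitude estimation. That notion does not bound the union of the exceptional sets. It is also known that small adversarial measurement noise can trap trajectories near a basin boundary [9]. Here there is no noise, and the affected set is far larger than a thin neighbourhood. We know of no earlier determination of its size.

This paper shows that the improvement is impossible for the observer of [1], [2], for all positive gains and all TPE constants. For generic trajectories in a nonempty open set, the fraction of initial errors that converge under every schedule tends to zero as the bound on the translation error grows. With the initialisation simulated in [1], [2], this open set contains every bounded trajectory that winds more than two and a half times around the vertical axis within the permitted GNSS delay. This does not contradict stability for one schedule at a time, which Lemma 4 confirms for bounded trajectories and a non-vertical magnetic field.

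The proof lifts the attitude error to a linear system on the quaternions, where the exceptional attitudes form a hyperplane. Its normal depends on the entire future of the trajectory. The main step locates this normal for most large translation errors, by combining the Borsuk–Ulam theorem with propagation of smallness for analytic functions. The normal turns as the first fix is delayed, and the hyperplane sweeps through the attitudes.

Section II collects the tools, and Section III states the problem. Section IV proves the main result, and Section V discusses examples and limitations. Supporting computations are in the appendices.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $a^\circ=a/|a|$. The letter $\kappa$ denotes positive constants that may change between occurrences.

**Definition 1 ([1]).** A measurable schedule $\sigma:[0,\infty)\to\{0,1\}$ is *TPE* with constants $T>\tau>0$ if each interval $[t,t+T)$ contains a subinterval of length $\tau$ on which $\sigma=1$.

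In particular, the schedule $\sigma_L$ that equals $0$ before time $L$ and $1$ afterwards is TPE for every $L\in[0,T-\tau]$.

### A. Quaternions

Identify $\mathbb R^4$ with the quaternions, with unit element $\mathbf e_0$, and $\mathbb R^3$ with the pure quaternions. A quaternion $z\ne0$ defines the rotation $\mathsf R(z)b=zbz^{-1}$, whose angle is $\pi$ exactly when $\langle\mathbf e_0,z\rangle=0$. For $a,b\in\mathbb R^3$, Davenport's matrix [10] is given by $K(a,b)z=-azb$. It is symmetric, traceless and bilinear in $(a,b)$, and
$$\langle z,K(a,b)z\rangle=|z|^2a^\top\mathsf R(z)b .$$

For unit $a,b$, the matrix $K(a,b)$ is an involution, and $K(a,b)z=\pm z$ exactly when $\mathsf R(z)b=\pm a$. If $a'\perp a$ and $b'\perp b$ are also unit vectors, then $K(a,b)$ and $K(a',b')$ commute, with product $K(a\times a',b\times b')$. Since all three matrices are traceless, the four joint eigenspaces are lines.

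### B. Analytic Tools

The Borsuk–Ulam theorem [11] states that a continuous odd map $\mathbf S^3\to\mathbb R^3$ has a zero.

We also use propagation of smallness from measurable sets [12], [13]. Let $\mathcal B\subset\mathbb R^3$ be the closed ball of radius $\pi$. For every $\epsilon>0$ there are $\kappa>0$ and $\theta\in(0,1)$ with the following property. If $f$ is holomorphic with $|f|\le f_{\max}$ on the ball of radius $5\pi$ in $\mathbb C^3$, and $E\subset\mathcal B$ has measure at least $\epsilon$, then
$$\sup_{\mathcal B}|f|\le\kappa f_{\max}^{1-\theta}\Big(\sup_E|f|\Big)^{\theta}.\tag{1}$$

The last tool is a dissipative form of the adiabatic theorem [14].

**Lemma 1.** Let $H,B$ be continuous real symmetric matrices on $[t_0,t_1]$, and let $h$ be the largest eigenvalue of $H$. Let $\Pi$ be a $C^1$ family of orthogonal projections on $[t_0,t_1]$ whose range is the $h$-eigenspace for $t>t_0$. As $\lambda\to\infty$, the transition matrix of $\dot z=(B+\lambda H)z$ satisfies
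$$e^{-\lambda\int_{t_0}^{t_1}h}\,\Phi(t_1,t_0)\to\Xi(t_1),\qquad \dot\Xi=(\dot\Pi+\Pi B)\Xi,\quad\Xi(t_0)=\Pi(t_0),$$
uniformly over bounded families of $B$. Moreover, $\Xi(t)$ maps $\operatorname{ran}\Pi(t_0)$ isomorphically onto $\operatorname{ran}\Pi(t)$.

*Proof:* Let $|z(t_0)|=1$. Then $\tilde z(t)=e^{-\lambda\int_{t_0}^th}z(t)$ is bounded independently of $\lambda$. If $\gamma$ is the spectral gap below $h$, then
$$|(I-\Pi)\tilde z(t)|\le e^{-\lambda\int_{t_0}^t\gamma}+\kappa\int_{t_0}^te^{-\lambda\int_s^t\gamma}\,ds,$$
which tends to zero boundedly for $t>t_0$. Also $\frac{d}{dt}(\Pi\tilde z)=(\dot\Pi+\Pi B)\tilde z$. Gronwall's inequality gives $\Pi\tilde z\to\Xi z(t_0)$. This limit lies in $\operatorname{ran}\Pi$, and injectivity follows from uniqueness for linear equations. ∎

## III. PROBLEM DESCRIPTION

### A. Dynamics, Measurements and Observer

The robot has attitude $R$, velocity $v$ and position $x$, and observes $n\ge1$ static landmarks $p_i$. Put $V=(v\ x\ p_1\cdots p_n)$. Let $C_v,C_x$ be the first two basis vectors of $\mathbb R^{n+2}$, and set $C=(\mathbf 0_n\ \ \mathbf 1_n\ \ {-I_n})^\top$ and $S_N=-C_vC_x^\top$. With IMU inputs $(\Omega,a)$ and gravity $g>0$,
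$$\dot R=R\Omega^\times,\qquad\dot V=(Ra+g\mathbf e_3)C_v^\top-VS_N .$$
The measurements are $Y=-R^\top VC$, $y_m=R^\top m$ for a constant unit vector $m$, and $\sigma x$.

A *trajectory* is an element $x$ of the Banach space $\mathcal X$ of $C^2$ curves $[0,\infty)\to\mathbb R^3$ with $x,\dot x,\ddot x$ bounded. Every such curve is produced by suitable inputs.

Fix gains $k_x,k_p,k_{Rx},k_{Rp},q>0$ and $k_m\ge0$. Put $\bar k_x=k_x+k_{Rx}$ and $\bar k_p=k_p+nk_{Rp}$. The observer of [1] has an estimate $(\hat R,\hat V)$ and an auxiliary state $(V_Z,A_Z)$. In terms of $\mathbf W=V_ZA_Z^{-1}$, $\mathbf P=A_ZA_Z^\top$ and $\hat Y=-\hat R^\top\hat VC$, it reads
$$
\begin{aligned}
\dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R,\\
\dot{\hat V}&=(\hat Ra+g\mathbf e_3)C_v^\top-\hat VS_N+\Omega_\Delta^\times(\hat V-\mathbf W)\\
&\quad+\big[\sigma\bar k_x(x-\hat x)C_x^\top-\bar k_p\hat R(Y-\hat Y)C^\top\big]\mathbf P^{-1},\\
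\dot{\mathbf W}&=g\mathbf e_3C_v^\top-\mathbf W\mathbf F+\sigma\bar k_x\,xC_x^\top\mathbf P^{-1},\\
\dot{\mathbf P}&=S_N\mathbf P+\mathbf PS_N^\top-2q\mathbf P+\sigma k_xC_xC_x^\top+k_pCC^\top,
\end{aligned}\tag{2}
$$
where $\mathbf F=S_N+(\sigma\bar k_xC_xC_x^\top+\bar k_pCC^\top)\mathbf P^{-1}$ and
$$
\begin{aligned}
\Omega_\Delta={}&4\sigma k_{Rx}(\hat x-\mathbf WC_x)\times(x-\mathbf WC_x)\\
&+4k_{Rp}(\mathbf WC\mathbf 1_n)\times\hat R(Y-\hat Y)\mathbf 1_n+4k_m(\hat Ry_m)\times m .
\end{aligned}
$$
Setting $k_m=0$ gives the observer of [2].

We allow any $\mathbf W(0)$, and any positive definite $\mathbf P(0)$ that is invariant under permutations of the landmarks. This includes every initialisation permitted in [1], [2]. The initialisation is called *standard* if $\mathbf W(0)=0$ and the last $n$ columns of $\mathbf P(0)$ are
$$\frac{k_p}{4q^2}\,(\mathbf 1_n\ \ {-2q}\mathbf 1_n\ \ 2qI_n)^\top,$$
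as in the simulations of those papers.

### B. The Common Basin

The observer error $\bar E$ has components
$$R_{\bar E}=R\hat R^\top,\qquad V_{\bar E}=-\mathbf DA_Z,\qquad\text{where }\ \mathbf D=R_{\bar E}(\hat V-\mathbf W)-(V-\mathbf W).$$
Each initial error corresponds to exactly one initial estimate. A schedule *flips* an initial error if the rotation angle of $R_{\bar E}(t)$ tends to $\pi$.

Fix a trajectory and constants $T>\tau>0$. Let $\rho(\lambda)$ be the fraction of $\mathbf{SO}(3)\times\{|V_{\bar E}|\le\lambda\}$, in Haar times Lebesgue measure, that is flipped by no $\sigma_L$ with $L\in[0,T-\tau]$.

The *common basin* is the set of initial errors that converge to the identity under every TPE schedule with these constants. It occupies at most the fraction $\rho(\lambda)$. An almost-global guarantee uniform in the schedule would therefore require $\rho\equiv1$.

## IV. OBSERVER ANALYSIS

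### A. Linear Form of the Error Dynamics

Differentiating $\mathbf D$ along (2) gives $\dot{\mathbf D}=-\mathbf D\mathbf F$.

**Lemma 2.** For each trajectory, $\mathbf P$, $\mathbf P^{-1}$ and $\mathbf W$ are bounded, and $|\mathbf D(t)|\le\kappa e^{-qt}|\mathbf D(0)|$. The bounds are uniform over TPE schedules with given constants.

*Proof:* The equation for $\mathbf P$ is a stable Lyapunov equation with bounded positive semi-definite forcing. Thus $\mathbf P$ is bounded above, and its initial value bounds it below on $[0,2T]$. The vectors $C_x$, $S_NC_x$ and the columns of $C$ span $\mathbb R^{n+2}$. Hence, at later times, a GNSS interval inside $[t-T,t)$ contributes a Gramian that is uniformly positive definite.

Since $\bar k_x\ge k_x$ and $\bar k_p\ge k_p$, direct differentiation gives
$$\tfrac{d}{dt}\operatorname{tr}(\mathbf{DPD}^\top)\le-2q\operatorname{tr}(\mathbf{DPD}^\top).$$
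So the equation for $\mathbf D$ is uniformly exponentially stable at rate $q$. The matrix $\mathbf W$ solves the same equation with bounded forcing. ∎

The attitude correction depends on the landmarks only through their centroid. Define the $(n+2)\times3$ matrices $\tilde J=\operatorname{diag}(1,1,\mathbf 1_n)$ and $J=\operatorname{diag}(1,1,\mathbf 1_n/n)$, and put
$$W=\mathbf WJ,\qquad D=\mathbf DJ,\qquad P=\tilde J^\top\mathbf P\tilde J .$$
Let $c_v=(1,0,0)^\top$, $c_x=(0,1,0)^\top$, $c_p=(0,1,-1)^\top$ and $S=-c_vc_x^\top$. Permutation invariance of $\mathbf P$ is preserved by (2), and gives $\mathbf P^{-1}J=\tilde JP^{-1}$. Using also $C^\top\tilde J=\mathbf 1_nc_p^\top$ and $C\mathbf 1_n=nJc_p$, we obtain
$$
\begin{aligned}
\dot D&=-DF,\qquad F=S+(\sigma\bar k_xc_xc_x^\top+n\bar k_pc_pc_p^\top)P^{-1},\\
\dot W&=g\mathbf e_3c_v^\top-WS+(\sigma\bar k_x\mu_xc_x^\top+n\bar k_p\mu_pc_p^\top)P^{-1},\\
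\dot P&=SP+PS^\top-2qP+\sigma k_xc_xc_x^\top+nk_pc_pc_p^\top,
\end{aligned}\tag{3}
$$
where $\mu_x=x-Wc_x$ and $\mu_p=-Wc_p$. Define also
$$\delta_x=Dc_x,\quad\delta_p=Dc_p,\quad\delta_m=0,\quad\mu_m=m,$$
and the weights $w_x=\sigma k_{Rx}$, $w_p=n^2k_{Rp}$, $w_m=k_m$. The definition of $\mathbf D$ gives
$$\hat x-Wc_x=R_{\bar E}^\top(\mu_x+\delta_x),\qquad\hat R(Y-\hat Y)\mathbf 1_n=n\big(R_{\bar E}^\top(\mu_p+\delta_p)-\mu_p\big).$$
Consequently,
$$\dot R_{\bar E}=-R_{\bar E}\Omega_\Delta^\times,\qquad-\Omega_\Delta=4\sum_{i\in\{x,p,m\}}w_i\,\mu_i\times R_{\bar E}^\top(\mu_i+\delta_i).\tag{4}$$
Note that (3) does not involve $R_{\bar E}$.

The next lemma is the quaternion counterpart of known explicit solutions of complementary filters [15].

**Lemma 3.** The solutions of (4) are $R_{\bar E}=\mathsf R(z)$, where $\dot z=(B+H)z$ and
$$B=2\sum_iw_i\big(K(\mu_i,\mu_i)-|\mu_i|^2I\big),\qquad H=2\sum_iw_iK(\delta_i,\mu_i).$$
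Moreover, $B\mathbf e_0=0$ and $\langle z,Bz\rangle=-4\sum_iw_i|\mu_i\times\varepsilon|^2$, where $\varepsilon$ is the vector part of $z$.

*Proof:* The projection of $\dot z=2K(a,b)z$ to the unit sphere is
$$\dot z=2\big(Kz-\langle z,Kz\rangle z\big)=2z\,\big(b\times\mathsf R(z)^\top a\big).$$
This is a rotation with body angular velocity $4b\times\mathsf R(z)^\top a$. Summing over $i$ gives (4), since multiples of $I$ do not affect the projection. The last assertions follow from $K(\mu,\mu)\mathbf e_0=|\mu|^2\mathbf e_0$ and $K(\mu,\mu)\varepsilon=2\mu\mu^\top\varepsilon-|\mu|^2\varepsilon$. ∎

Let $\Phi$ be the transition matrix of this linear system. Since $B\le0$, we have $\|\Phi(t,s)\|\le\exp\int_s^t\|H\|$ for $t\ge s$. Also $\partial_t\Phi^\top\mathbf e_0=\Phi^\top H\mathbf e_0$, and $H$ decays exponentially. Therefore
$$\ell(s):=\lim_{t\to\infty}\Phi(t,s)^\top\mathbf e_0\ \text{ exists, and }\ |\ell(s)-\mathbf e_0|\le\exp\Big(\int_s^\infty\|H\|\Big)-1.\tag{5}$$
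The vector $\ell$ solves $\dot\ell=-(B+H)\ell$ and tends to $\mathbf e_0$, so it never vanishes. We write $\ell^L$ for the one belonging to $\sigma_L$. By Lemma 2, the limit (5) is uniform in $L\in[0,T-\tau]$ and locally uniform in $D(0)$. Hence $\ell^L(0)$ is jointly continuous in these variables.

**Lemma 4.** Fix a trajectory and a TPE schedule. An initial error is flipped if and only if $\langle\ell(0),z(0)\rangle=0$. In particular, the flipped errors form a null set. If $k_m>0$ and $m\times\mathbf e_3\ne0$, then $\bar E$ converges to the identity from every other initial error.

*Proof:* The product $\langle\ell,z\rangle$ is constant, $z$ is bounded and $\ell\to\mathbf e_0$. Thus $\langle\mathbf e_0,z^\circ\rangle\to0$ exactly when the product is zero. For each $V_{\bar E}(0)$, this condition defines a hyperplane in $\mathbb R^4$, so the flipped set is null.

For the last assertion, integrate $\frac d{dt}|z|^2$. This shows that $|z|$ converges and that $\sum_iw_i|\mu_i\times\varepsilon|^2$ is integrable. The scalar part of $z$ converges to $\langle\ell,z\rangle\ne0$, so $|\varepsilon|$ converges. Barbalat's lemma gives $m\times\varepsilon\to0$, and hence $\varepsilon$ tends to a multiple of $m$.

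Suppose this multiple is nonzero. Then $m\times\mu_p$ and $\sigma\,m\times\mu_x$ tend to zero in $L^2(t,t+1)$. By (3), with errors measured in that norm,
$$m\times Wc_p=o(1),\qquad m\times\dot Wc_p=m\times Wc_v+o(1),\qquad m\times\dot Wc_v=g\,m\times\mathbf e_3+o(1).$$
Test the first relation against the second derivative of a translated bump function, and integrate by parts twice. This gives $m\times\mathbf e_3=0$, a contradiction. Thus $\varepsilon\to0$, and $V_{\bar E}\to0$ by Lemma 2. ∎

### B. Large Errors after the First Fix

Before the first fix, $W$, $P$ and $D$ coincide with the *GNSS-free solution* of (3), obtained with $\sigma\equiv0$. This solution does not depend on the trajectory.

**Lemma 5.** There is $L_*\in(0,T-\tau]$ such that the GNSS-free $\mu_p$ is nonzero on $(0,L_*]$, and $\mu_p^\circ$ extends smoothly to $[0,L_*]$. Under the standard initialisation one may take $L_*=T-\tau$. In that case the columns of $W$ are vertical and $\mu_p^\circ\equiv-\mathbf e_3$.

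*Proof:* See Appendix I. ∎

Fix such an $L_*$, taking $L_*=T-\tau$ in the standard case. Call a trajectory *regular* if, for every rational $L\in(0,L_*]$, the schedule $\sigma_L$ gives $\mu_x(t)\times\mu_p(t)\ne0$ for all $t\ge L$.

**Lemma 6.** The regular trajectories form a dense $G_\delta$ subset of $\mathcal X$.

*Proof:* See Appendix II. ∎

If $D(0)$ is invertible, then so is $D(t)$, and $\delta_p\times\delta_x$ never vanishes. Wherever the expressions make sense, put
$$n_\mu=(\mu_p\times\mu_x)^\circ,\qquad n_\delta=(\delta_p\times\delta_x)^\circ,\qquad\Pi_p=\tfrac12\big(I+K(\delta_p^\circ,\mu_p^\circ)\big).$$
Thus $\Pi_p$ projects onto the plane of quaternions that rotate $\mu_p^\circ$ to $\delta_p^\circ$.

**Lemma 7.** Suppose $\sigma=1$, $D$ is invertible and $\mu_x\times\mu_p\ne0$. Then $h=\|H\|$ is a simple eigenvalue of $H$. Its unit eigenvector $z_\star$ satisfies $\Pi_pz_\star\ne0$. For nonzero $z\in\operatorname{ran}\Pi_p$,
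$$\langle z_\star,z\rangle=0\iff\mathsf R(z)n_\mu=-n_\delta .\tag{6}$$

*Proof:* The matrix $M=2\sum_iw_i\delta_i\mu_i^\top$ has rank two. Write its singular value decomposition as $s_1a_1b_1^\top+s_2a_2b_2^\top$. By bilinearity, $H=s_1K(a_1,b_1)+s_2K(a_2,b_2)$, so its eigenvalues are $\pm s_1\pm s_2$. The largest is simple, and $R_\star=\mathsf R(z_\star)$ sends $b_j$ to $a_j$. Comparing the two expressions for the cofactor matrix of $M$ gives $R_\star n_\mu=n_\delta$.

Choose $\nu\in\operatorname{span}(\mu_x,\mu_p)$ with $\nu^\top\mu_x=0$ and $\nu^\top\mu_p=1$. Then
$$2w_p\,\nu^\top R_\star^\top\delta_p=\nu^\top R_\star^\top M\nu>0.$$
This excludes $R_\star\mu_p^\circ=-\delta_p^\circ$, so $\Pi_pz_\star\ne0$.

The involution $K(n_\delta,n_\mu)$ commutes with $\Pi_p$ and fixes $z_\star$. Thus $\Pi_pz_\star$ spans its $+1$ eigenline in $\operatorname{ran}\Pi_p$. The orthogonal line in that plane is its $-1$ eigenline, which proves (6). ∎

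Running backwards in time, a large $H$ attracts $\ell^\circ$ to $\pm z_\star$ unless the component of $\ell$ along $z_\star$ is exponentially small. The difficulty is to exclude this possibility, because $\ell$ is prescribed at $t=\infty$, where $H$ has decayed and no longer dominates $B$.

**Lemma 8.** Fix a regular trajectory, a rational $L\in(0,L_*]$ and an invertible $D_0$. For $u\in\mathbf S^3$, take $D(0)=\lambda\mathsf R(u)D_0$. As $\lambda\to\infty$, the angle between the lines spanned by $\ell^L(L)$ and $z_\star(L)$ tends to zero in measure as a function of $u$.

*Proof:* In this proof $H$, $h$ and $z_\star$ refer to the initial value $D_0$. Let $Q_u$ denote left multiplication by $u$. The initial value $\lambda\mathsf R(u)D_0$ replaces $H$ by $\lambda Q_uHQ_u^{-1}$ and leaves $B$ unchanged. Hence $\ell_u=Q_u^{-1}\ell^L$ satisfies
$$\dot\ell_u=-(Q_u^{-1}BQ_u+\lambda H)\ell_u,\qquad\ell_{-u}=-\ell_u .\tag{7}$$
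We must show that $\ell_u(L)$ aligns with $z_\star(L)$. Put $\Lambda(t)=\int_t^\infty h$.

*Step 1: a priori bounds.* Write $u=\exp\xi$. The matrix $Q_u=\exp Q_\xi$ extends holomorphically to $\xi\in\mathbb C^3$, with $Q_u^\top=Q_u^{-1}$. The derivation of (5) remains valid for the complex symmetric matrix $\lambda Q_uHQ_u^{-1}$. Its convergence is locally uniform in $\xi$, so $\ell_u(t)$ is holomorphic in $\xi$.

Let $|\xi|\le5\pi$ and $t_\lambda=(2/q)\log\lambda$. Lemma 2 and (5) give $|\ell^L(t_\lambda)-\mathbf e_0|\le1/2$ for large $\lambda$. The matrices $Q_u^{\pm1}$ and $B$ are bounded. Integrating (7) backwards from $t_\lambda$ therefore gives the two-sided bound
$$\big|\log|\ell_u(t)|\big|\le\lambda\Lambda(t)+\kappa\log\lambda,\qquad L\le t\le t_\lambda .\tag{8}$$

*Step 2: maximal growth for one $u$.* Fix $t_1>L$. The component of $\ell_u(t_1)$ orthogonal to $z_\star(t_1)$ is a continuous odd map from $\mathbf S^3$ to a three-dimensional space. By the Borsuk–Ulam theorem it vanishes at some real $u$, which may depend on $\lambda$. For this $u$ and large $\lambda$, Lemma 1 with $\Pi=z_\star z_\star^\top$ gives
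$$|\ell_u(L)|\ge\kappa_1e^{\lambda(\Lambda(L)-\Lambda(t_1))}|\ell_u(t_1)|,$$
where $\kappa_1>0$ does not depend on $\lambda$ or $u$. By (8), the right side has exponential rate at least $\Lambda(L)-2\Lambda(t_1)$. Since $t_1$ is arbitrary,
$$\max_{u\in\mathbf S^3}|\ell_u(L)|\ge e^{\lambda\Lambda(L)-o(\lambda)}.\tag{9}$$

*Step 3: maximal growth for most $u$.* By (8), the components of $e^{-\lambda\Lambda(L)}\ell_u(L)$ are bounded by $\lambda^\kappa$ on the complex ball. Fix $\epsilon>0$. Suppose that, along a sequence $\lambda\to\infty$, they are all at most $e^{-\epsilon\lambda}$ in modulus on subsets of $\mathbf S^3$ whose measures are bounded below.

The map $\exp:\mathcal B\to\mathbf S^3$ is Lipschitz and onto, so the preimages also have measures bounded below. Inequality (1) then makes all components exponentially small on the whole of $\mathbf S^3$. This contradicts (9). Hence, outside a set of $u$ whose measure tends to zero,
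$$|\ell_u(L)|\ge e^{\lambda(\Lambda(L)-\epsilon)}.\tag{10}$$

*Step 4: alignment.* Let $\Phi_u$ be the transition matrix of $Q_u^{-1}BQ_u+\lambda H$ over $[L,L+1]$, with leading singular values $s_1\ge s_2$. Let $h_2$ be the second eigenvalue of $H$. All integrals in this step are over $[L,L+1]$.

By Lemma 1, $s_1\ge\kappa^{-1}e^{\lambda\int h}$, and the leading right singular vector tends to $\pm z_\star(L)$ uniformly in $u$. The induced equation on the second exterior power gives $s_1s_2\le\kappa e^{\lambda\int(h+h_2)}$. Thus $s_2\le\kappa e^{\lambda\int h_2}$.

Put $2\epsilon=\int(h-h_2)>0$. The component of $\ell_u(L)=\Phi_u^\top\ell_u(L+1)$ orthogonal to the leading right singular vector has norm at most
$$s_2|\ell_u(L+1)|\le\lambda^\kappa e^{\lambda(\Lambda(L)-2\epsilon)},$$
by (8). Comparison with (10) completes the proof. ∎

### C. Large Errors before the First Fix

Consider the GNSS-free solution on $[0,L_*]$ with $D(0)=D_0$ invertible. Here $H=2w_pK(\delta_p,\mu_p)$, so Lemma 1 applies with $\Pi=\Pi_p$. From now on, $\Xi$ denotes the resulting limit. We describe it using two moving frames.

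Let $(f_1,f_2,\mu_p^\circ)$ be a smooth right-handed orthonormal frame with $\dot f_1^\top f_2=0$. Let $d_1$ be a constant unit vector orthogonal to $D_0c_v$ and $D_0c_p$. The row $d_1^\top D_0$ is a nonzero multiple of $(0,1,1)$, and $(0,1,1)F=0$ when $\sigma=0$. Hence $d_1^\top D$ is constant, which gives
$$d_1^\top Dc_v\equiv0,\qquad d_1^\top\delta_p\equiv0,\qquad d_1^\top\delta_x\equiv\text{const}\ne0.\tag{11}$$
Complete $d_1$ to a right-handed orthonormal frame $(d_1,d_2,\delta_p^\circ)$.

For $b\in\mathbb R^3$, write $b_f=f_1^\top b+\mathrm if_2^\top b$ and $b_d=d_1^\top b+\mathrm id_2^\top b$. On an interval where $\mu_x\times\mu_p\ne0$, define the continuous angles
$$\alpha=\arg(\mu_x)_f,\qquad\chi=\arg(\delta_x)_d .$$
The angle $\alpha$ describes the motion of the robot around the line $Wc_x+\mathbb R\mu_p$. It does not depend on the initial error. By (11), any two values of $\chi$ differ by less than $\pi$.

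**Lemma 9.** Let $z=\Xi z_0$ with $0\ne z_0\in\operatorname{ran}\Pi_p(0)$. Define the continuous angle $\beta$ by $\mathsf R(z)f_1=d_1\cos\beta+d_2\sin\beta$. Then
$$\dot\beta=4k_m\operatorname{Im}\big(\overline{m_f}\,m_d\,e^{-\mathrm i\beta}\big).\tag{12}$$
In particular, $|\dot\beta|\le4k_m$. Under the standard initialisation, any two values of $\beta$ differ by at most $2\pi$. Wherever $\alpha$ is defined,
$$\mathsf R(z)n_\mu=-n_\delta\iff\alpha+\beta-\chi\equiv\pi\pmod{2\pi}.\tag{13}$$

*Proof:* Let $\omega$ be the body angular velocity of $\mathsf R(z)$. Since $\dot f_1^\top f_2=0$ and $\dot d_1=0$,
$$\dot\beta=\omega^\top\mu_p^\circ=2\langle\dot z,z\mu_p^\circ\rangle/|z|^2 .$$
Both $z$ and $z\mu_p^\circ$ lie in $\operatorname{ran}\Pi_p$, and $\Pi_p\dot\Pi_p\Pi_p=0$. We may therefore replace $\dot z$ by $Bz$ in this expression. By Lemma 3, the result is the component along $\mu_p^\circ$ of $4\sum_iw_i\mu_i\times\mathsf R(z)^\top\mu_i$. Only the magnetometer contributes. The identity $(\mathsf R(z)b)_d=e^{\mathrm i\beta}b_f$ now gives both (12) and (13).

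Under the standard initialisation, $m_f$ is constant. If it is zero, then $\beta$ is constant. Otherwise, consider the levels $\beta\equiv\pi/2-\arg m_f\pmod\pi$. On successive levels, (12) takes the time-independent values $\mp4k_m|m_f|\,d_1^\top m$. If these values are zero, no solution crosses a level. If they are nonzero, a solution that crosses one level enters a forward invariant interval of length $\pi$. In both cases, $\beta$ stays within two adjacent intervals. ∎

### D. Size of the Common Basin

**Theorem 1.** Consider the observer (2) with any $n\ge1$, gains $k_x,k_p,k_{Rx},k_{Rp},q>0$ and $k_m\ge0$, and unit vector $m$. Let $\mathbf W(0)$ be arbitrary, and let $\mathbf P(0)$ be positive definite and invariant under permutations of the landmarks. For every $T>\tau>0$, there are a dense $G_\delta$ set $\mathcal G\subset\mathcal X$ and a nonempty open set $\mathcal O\subset\mathcal X$ with the following properties.

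(i) For every trajectory in $\mathcal G$, $\ \limsup_{\lambda\to\infty}\rho(\lambda)<1$.

(ii) For every trajectory in $\mathcal G\cap\mathcal O$, $\ \lim_{\lambda\to\infty}\rho(\lambda)=0$. Hence the common basin has density zero.

(iii) Under the standard initialisation, $\mathcal O$ may be taken to consist of all trajectories that, on some closed interval in $(0,T-\tau]$, avoid the axis $\mathbb R\mathbf e_3$ and have a net change of azimuth greater than $5\pi$ in absolute value.

*Proof:* Let $\mathcal G$ be the set of regular trajectories, and fix one of them. Let $\mathcal I=[L_0,L_1]\subset(0,L_*]$ be a nondegenerate interval on which the GNSS-free solution has $\mu_x\times\mu_p\ne0$. Such intervals exist by regularity and continuity.

For invertible $D_0$ and $L\in\mathcal I$, let $z_\star(L)$ be the eigenvector of Lemma 7 at time $L$ under $\sigma_L$. Define
$$\zeta(L)=\Xi(L)^\top z_\star(L).$$
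By Lemmas 1 and 7, this is a nonzero vector in the plane $\operatorname{ran}\Pi_p(0)$. The line $\zeta(L)^\perp$ in this plane depends continuously on $L$, so it sweeps an arc in the circle of lines. Let $\Theta(D_0)\in[0,1]$ be the relative length of this arc. We first prove that
$$\limsup_{\lambda\to\infty}\rho(\lambda)\le1-\mathbb E\,\Theta(D_0),\tag{14}$$
where $D_0=-V_0A_Z(0)^{-1}J$ and $V_0$ is uniform in the unit ball. This $D_0$ is almost surely invertible, and its distribution is invariant under left multiplication by rotations.

Let $\rho_\lambda(D_0)$ be the fraction of attitudes flipped by no $\sigma_L$ when $D(0)=\lambda D_0$. Then
$$\rho(\lambda)=\mathbb E\int_{\mathbf S^3}\rho_\lambda(\mathsf R(u)D_0)\,du,$$
where $du$ is the uniform probability measure.

Fix an invertible $D_0$ and any sequence $\lambda\to\infty$. By a diagonal argument, there is a subsequence along which the convergence in Lemma 8 holds for almost every $u$, simultaneously for all rational $L\in\mathcal I$. Fix such a $u$, and compute $\zeta$ and $\Theta$ from $\mathsf R(u)D_0$. Since $\ell^L(0)=\Phi(L,0)^\top\ell^L(L)$, Lemma 1 gives signs $\epsilon_L(\lambda)\in\{\pm1\}$ such that
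$$\ell^L(0)^\circ-\epsilon_L(\lambda)\,\zeta(L)^\circ\to0\qquad\text{for each rational }L\in\mathcal I.\tag{15}$$
These signs are unknown, but they do not depend on the initial attitude.

Suppose the attitude represented by $z_0\in\mathbf S^3$ is flipped by no $\sigma_L$. By Lemma 4 and continuity, $\langle\ell^L(0),z_0\rangle$ has the same sign for all $L$. Choose finitely many rational $L\in\mathcal I$. By (15), apart from a set of $z_0$ of measure $o(1)$, the corresponding numbers $\epsilon_L(\lambda)\langle\zeta(L),z_0\rangle$ also have a common sign.

This confines $\Pi_p(0)z_0$ to at most one pair of opposite sectors between the lines $\zeta(L)^\perp$. For uniform $z_0$, the direction of $\Pi_p(0)z_0$ is uniform in the plane. Therefore $\limsup\rho_\lambda(\mathsf R(u)D_0)$ is at most the largest relative gap between the chosen lines. As the chosen times exhaust the rationals in $\mathcal I$, this gap tends to $1-\Theta$.

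Apply the reverse Fatou lemma in $u$. Since the original sequence was arbitrary,
$$\limsup_{\lambda\to\infty}\int\rho_\lambda(\mathsf R(u)D_0)\,du\le1-\int\Theta(\mathsf R(u)D_0)\,du .$$
A second application, in $D_0$, proves (14).

*Proof of item (i):* It suffices to show that $\Theta(D_0)>0$ almost everywhere. If $\Theta(D_0)=0$, then one nonzero $z_0\in\operatorname{ran}\Pi_p(0)$ is orthogonal to every $\zeta(L)$. By (6) and (13), the function $\pi+\chi-\alpha$ then solves (12) on $\mathcal I$.

Fix an interior point $L$ of $\mathcal I$, and fix linearly independent values of $D_0c_v$ and $D_0c_p$. These determine $Dc_v$, $\delta_p$, the frames and the coefficients of (12). The remaining parameter $D_0c_x$ translates the curve $\delta_x$ by a constant vector.

Translate it by $s\,\delta_p(L)$, with $s\in\mathbb R$. This leaves $\chi(L)$ and $d_1^\top\delta_x$ unchanged. It changes the derivative of $d_2^\top\delta_x$ at $L$ by
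$$s\,\dot d_2^\top\delta_p=-s\,d_2^\top\dot\delta_p=-s\,d_2^\top Dc_v .$$
Here we used that $\dot\delta_p-Dc_v$ is a multiple of $\delta_p$, by (3). The coefficient of $s$ is nonzero, because $Dc_v$ and $\delta_p$ span $d_1^\perp$. Since $d_1^\top\delta_x\ne0$, the derivative $\dot\chi(L)$ is a nonconstant affine function of $s$. Thus $\pi+\chi-\alpha$ satisfies (12) at time $L$ for at most one $s$. Fubini's theorem shows that $\{\Theta=0\}$ is null.

*Proof of item (ii):* Fix $0<L_0<L_1\le L_*$. Let $\mathcal O$ consist of the trajectories for which $\alpha$ is defined on $\mathcal I=[L_0,L_1]$ and
$$|\alpha(L_1)-\alpha(L_0)|>3\pi+4k_m(L_1-L_0).$$
This set is open. It is nonempty because the GNSS-free $W$ does not depend on $x$. Indeed, one may take $x=Wc_x+f_1\cos\omega_0t+f_2\sin\omega_0t$ on $\mathcal I$, with $\omega_0$ large.

For every nonzero $z_0\in\operatorname{ran}\Pi_p(0)$, the bounds on $\beta$ and $\chi$ show that $\alpha+\beta-\chi$ changes by more than $2\pi$ over $\mathcal I$. By (6) and (13), $z_0$ is orthogonal to some $\zeta(L)$. Hence $\Theta(D_0)=1$ for every invertible $D_0$, and (14) gives $\rho(\lambda)\to0$.

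*Proof of item (iii):* By Lemma 5, $\alpha$ is minus the azimuth of $x$, up to a constant. By Lemma 9, $\beta$ changes by at most $2\pi$, whatever the value of $k_m$. Since $\chi$ changes by less than $\pi$, the sum $\alpha+\beta-\chi$ again changes by more than $2\pi$. The argument for item (ii) applies. ∎

## V. EXAMPLES AND DISCUSSION

**A circular flight.** The simulation in [1] uses the standard initialisation and a circle about the vertical axis, flown at 1 rad/s. This trajectory lies in $\mathcal O$ once the permitted delay $T-\tau$ exceeds $5\pi\approx15.71$ s, for any gains. Theorem 1 then applies to generic small perturbations of the circle. We have not verified that the exact circle is regular.

For such a perturbation, take $k_m>0$ and a non-vertical magnetic field. By Lemma 4, every TPE schedule has a basin of full measure. By Theorem 1, the intersection of these basins has density zero.

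**Accurate initial attitudes.** Density zero implies that the surviving set has probability tending to zero under any fixed absolutely continuous distribution of $(R_{\bar E}(0),V_{\bar E}(0)/\lambda)$. For example, let the attitude error be uniform within 1° of the identity, and let $V_{\bar E}(0)$ have independent Gaussian entries of variance $\lambda^2$. In the setting of item (ii), the probability that some first-fix time flips the estimate tends to one.

**Settling times.** A flipping time depends on the initial error and the trajectory. By Lemma 4 and Fubini's theorem, the flipping times form a null set for almost every initial error. Discarding this null set does not restore a uniform settling time. If $\sigma_L$ flips an error, then for every sufficiently large $t$, continuity gives an interval of first-fix times for which the attitude error at time $t$ exceeds 179°. The essential supremum of the settling time over first-fix times is therefore infinite.

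**What remains uniform.** The Lyapunov function $\mathcal L=|V_{\bar E}|^2+\operatorname{tr}(I-R_{\bar E})$ is non-increasing under every schedule [1]. Thus no error with $\mathcal L<4$ can be flipped. Theorem 1 concerns large translation errors, including large velocity and relative landmark errors. It gives no rate for the decay of $\rho$.

**Other observers.** With a non-vertical magnetic field, the obstruction comes from the observer and can be avoided with the same sensors. The GNSS-free observer of [5] recovers $R^\top\mathbf e_3$ and $R^\top v$ from almost every initial error. The matrix $R^\top$ is the linear map sending $(\mathbf e_3,m,\mathbf e_3\times m)$ to $(R^\top\mathbf e_3,y_m,R^\top\mathbf e_3\times y_m)$. Substituting the estimate of $R^\top\mathbf e_3$ gives a matrix $\tilde R$, not necessarily a rotation, with $\tilde R-R\to0$. On bounded trajectories, the filter
$$\dot{\hat c}=\sigma\big(x+\tilde RY\mathbf 1_n/n-\hat c\big)$$
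then converges to the landmark centroid under every TPE schedule. This cascade recovers the full state outside one null set that does not depend on the schedule.

## VI. CONCLUSION

The almost-global guarantee for the synchronous GNSS-aided LI-SLAM observer cannot be made uniform over GNSS schedules. For all positive gains and a generic bounded trajectory, varying only the time of the first fix flips a set of initial errors of positive lower density. For generic trajectories that wind sufficiently during the permitted delay, this set has density one. On those trajectories, no choice of Lyapunov function can certify convergence under all TPE schedules on more than a density-zero set of initial errors.

## APPENDIX I. PROOF OF LEMMA 5

In both appendices, write $\pi_{ij}=c_i^\top P^{-1}c_j$.

The GNSS-free solution of (3) is real analytic, including at $t=0$. If $\mu_p\equiv0$, then (3) gives both $Wc_v\equiv0$ and $\dot Wc_v=g\mathbf e_3$, which is impossible. Hence $\mu_p(t)=t^k\nu(t)$ for some $k\ge0$ and some analytic $\nu$ with $\nu(0)\ne0$. This proves the first assertion.

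Under the standard initialisation, the third column of $P(0)$ is $\frac{nk_p}{4q^2}(c_v-2qc_p)$. Substitution in (3) shows that this column stays constant. Therefore
$$\pi_{vp}-2q\pi_{pp}=-\frac{4q^2}{nk_p}.$$
The horizontal rows of $W$ solve a homogeneous equation and start at zero, so they vanish. Put $r_1=\mathbf e_3^\top Wc_p$ and $r_2=\mathbf e_3^\top W(c_v-2qc_p)$. Then
$$\dot r_1=r_2+(2q-n\bar k_p\pi_{pp})r_1,\qquad\dot r_2=g-2qr_2+4q^2\Big(\frac{\bar k_p}{k_p}-1\Big)r_1 .$$
Both variables start at zero. The off-diagonal coefficients and the forcing $g$ are positive, so $r_1,r_2>0$ for all $t>0$. Thus $\mu_p=-r_1\mathbf e_3$ never vanishes for $t>0$. ∎

## APPENDIX II. PROOF OF LEMMA 6

Fix a rational $L\in(0,L_*]$ and an integer $N>L$, and use the schedule $\sigma_L$. The trajectories with $\mu_x\times\mu_p\ne0$ on $[L,N]$ form an open set. By Baire's theorem, it suffices to show that this set is dense.

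**Response to a perturbation.** Replace $x$ by $x+\varphi\,\xi$, where $\xi\in\mathbb R^3$ and $\varphi$ is a smooth compactly supported scalar function. For $t\ge L$, this changes $W$ by $\xi b$, where the row vector $b$ solves
$$\dot b=-bF+\bar k_x\varphi\,c_x^\top P^{-1},\qquad b(L)=0 .$$
The changes in $\mu_x(t)$ and $\mu_p(t)$ are $\xi$ multiplied by
$$\varphi(t)-b(t)c_x\qquad\text{and}\qquad-b(t)c_p,\tag{16}$$
respectively. We claim that these two functionals of $\varphi$ are linearly independent for each $t>L$. The first has a point mass at $t$ and the second does not. It is therefore enough to show that the second is nonzero.

Let $\psi$ solve $\dot\psi=F\psi$ with $\psi(t)=c_p$. Put $\eta=P^{-1}\psi$ and $\eta_i=c_i^\top\eta$. Then
$$b(t)c_p=\bar k_x\int_L^t\varphi\,\eta_x\,ds .$$
If this vanishes for every $\varphi$, analyticity gives $\eta_x\equiv0$ on $[L,\infty)$. By (3), it follows that $\dot\eta=2q\eta+c_x\eta_v+w_pP^{-1}c_p\eta_p$. In components,
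$$
\begin{aligned}
0&=\eta_v+w_p\pi_{xp}\eta_p,\\
\dot\eta_v&=2q\eta_v+w_p\pi_{vp}\eta_p,\\
\dot\eta_p&=2q\eta_p+\eta_v+w_p\pi_{pp}\eta_p .
\end{aligned}
$$
Since $\eta$ never vanishes, the first equation shows that $\eta_p$ never vanishes. Differentiating that equation and dividing by $w_p\eta_p$ yields
$$\pi_{vp}+\dot\pi_{xp}+w_p\pi_{xp}(\pi_{pp}-\pi_{xp})\equiv0.\tag{17}$$

On the other hand, $\dot P\to0$ and, with $\tilde c_i=c_i-c_v/(2q)$,
$$P\to\frac{k_x}{2q}\tilde c_x\tilde c_x^\top+\frac{nk_p}{2q}\tilde c_p\tilde c_p^\top+\frac{k_x+nk_p}{8q^3}c_vc_v^\top .$$
The basis $\tilde c_x,\tilde c_p,c_v$ is orthogonal for the inverse of this limit. Hence
$$\pi_{vp}\to\frac{4q^2}{k_x+nk_p},\qquad\pi_{xp}\to\frac{2q}{k_x+nk_p},\qquad\pi_{pp}-\pi_{xp}\to\frac{2q}{nk_p}.$$
The left side of (17) thus has a positive limit. This contradiction proves the claim.

**Density.** The matrix $W(L)$ does not depend on the trajectory, and $\mu_p(L)\ne0$. An arbitrarily small translation of $x$ therefore makes $\mu_x(L)\times\mu_p(L)\ne0$. This persists on some interval $[L,L+\epsilon]$ for all nearby trajectories.

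By the claim and compactness, there are $\varphi_1,\dots,\varphi_k$ whose pairs of values (16) span $\mathbb R^2$ at every $t$ in a neighbourhood of $[L+\epsilon,N]$. For the trajectories $x+\sum_j\varphi_j\xi_j$, the map
$$(t,\xi_1,\dots,\xi_k)\mapsto(\mu_x(t),\mu_p(t))\in\mathbb R^{3\times2}$$
is then a $C^1$ submersion. The matrices of rank at most one form a union of two submanifolds of codimension at least two. Their preimages have dimension at most $3k-1$, so they project to a null set of parameters in $\mathbb R^{3k}$. Arbitrarily small parameters outside this null set give $\mu_x\times\mu_p\ne0$ throughout $[L,N]$. ∎
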